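# On the Price of Source Anonymity with Many Groups: An Effective Resistance Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study parametric estimation from $n$ independent heterogeneous samples whose order is hidden. The sources either form $K$ groups on an arbitrary alphabet, or are arbitrary on an alphabet of size $d$. To such a model we attach an electrical network on $N=K$ or $N=d$ vertices, and we let $R$ be its largest effective resistance. For every such model that is differentiable in quadratic mean, we prove that sums $\sum_i f(X_i)$ carry all the Fisher information of the anonymous sample, up to $O(R\log^2N)$ times that of the labelled sample. For U-statistics of fixed order $D$, the error factor is $O_D((R\log^2N)^D)$. The bounds are non-asymptotic and can remain effective when $N$ is within a polylogarithmic factor of $n$. When $R\log^2N\to0$, sums retain a non-vanishing fraction of the labelled information, and standard local regularity holds, the anonymous model is locally asymptotically normal and its Cramér-Rao bound is locally attained. We also show that $R$, when $R\log^2N$ is small, measures how well a single source is hidden. At constant $R$, sums can miss a constant fraction of the labelled information that the anonymous sample still contains.**

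## I. Introduction

In sensor networks, crowdsourcing and shuffled data collection, a decision maker often knows the population of sources but not which source produced which sample. Chen and Wang studied the cost of this anonymity for point estimation [1] and for testing [2]. For estimation under a convex loss, they showed that the empirical distribution (type) suffices, so the relevant Cramér-Rao lower bound (CRLB) is set by the Fisher information (FI) of the type. Their asymptotic analysis keeps the number of groups and the alphabet fixed, and leaves open whether the bound is tight.

A large population, however, rarely consists of a few large groups. Each source may hide in a small crowd and be confusable only with its neighbours. The type then has almost as many coordinates as there are samples, and neither the method of types nor the central limit theorem describes it. In this work we determine the price of anonymity in that regime, under a condition on a single parameter: the largest effective resistance $R$ of a network that records which groups, or which letters, can be confused.

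The contribution has three parts. First, we bound the information missed by linear statistics, and by U-statistics of any fixed order, by powers of $R\log^2N$. This holds for grouped sources on any alphabet and for arbitrary sources on a finite alphabet. It needs no bound on the scores, no lower bound on individual probabilities, and no spectral gap. Second, when $R\log^2N\to0$, we prove that the CRLB is locally tight, under the non-degeneracy and regularity conditions of Theorem 3.2. Third, we show that the hypothesis has an operational meaning. In the grouped model, $R\log^2N\to0$ holds exactly when the groups are much larger than $\log^2N$ and the group of one additional source is hidden to squared Hellinger distance $o(1/\log^2N)$. So whenever anonymity protects the sources to this degree, its price is found by solving one Laplacian system.

For the proof, we give each sample a decoy. This turns the hidden assignment into a uniformly random orientation of a multigraph, of which only the in-degrees are observed. We then remove the vertices one at a time, splicing incoming edges to outgoing ones. The new edges are again oriented by independent fair coins, and the Laplacian evolves approximately as in Gaussian elimination. In the end only cycles remain, and their orientations are invisible. This loses a constant factor, which a subsampling argument removes.

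### Related works

For two groups on a fixed alphabet with full support, Shvets [3] identified the fixed-composition covariance that governs neighbouring shuffled histograms, and observed that it differs from the mixture covariance. The same correction is needed in [1]; see Section III. Han and Niles-Weed [4] and Liang and Han [5] bound the distance between a permutation mixture and its i.i.d. counterpart through the spectrum of an overlap matrix, which is our network on groups up to normalization. That distance can grow exponentially with the number of groups. Central limit theorems in total variation for the type [6], [7] require its smallest nonzero covariance eigenvalue to exceed a power of $d$. For our bound it is enough, though not necessary, that this eigenvalue be much larger than $\log^2d$. Fan, Wee and Yang [8] study a conserved integer flow in one-dimensional matching, and a flow of this kind drives our ring example.

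Several ideas in the proof come from elsewhere. The decoys resemble the clones of Feldman, McMillan and Talwar [9]. Splicing edges is the splitting-off operation of graph theory [10]. Eliminating vertices in random order and tracking the error by a matrix martingale is due to Kyng and Sachdeva [11], who used it to solve Laplacian systems. The new point is that such an elimination can be carried out by revealing side information about a random orientation.

## II. Problem Formulation and Preliminaries

### A. Problem formulation

The samples $X_i\sim P_{i;\theta}$, $i=1,\dots,n$, are independent, and $\theta$ lies in an open interval. The estimator knows the $n$ families but sees the samples in an unknown order. Let $\mathsf{MSE}^*_\theta$ be its mean squared error under the worst order. Averaging an estimator over all orders does not increase $\mathsf{MSE}^*_\theta$ [1, Theorem 3.1]. We may therefore observe only the type $\Pi_{X^n}$, that is, the permutation-invariant events. Its law is denoted $\tilde{\mathbb P}_\theta$.

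We fix a value of $\theta$ and usually omit it. We write $Pf=\int f\,dP$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\mathbf 1_x$ denotes a coordinate vector. Norms of random variables are $L^2$ norms, and norms of matrices are operator norms. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### B. Fisher information and linear statistics

Assume that each family is differentiable in quadratic mean at $\theta$, with score $s_i$. The labelled sample has score $S=\sum_is_i(X_i)$, and the type has score $\mathbb E[S\mid\Pi_{X^n}]$ [12]. Their Fisher informations are
$$I^\circ\triangleq\|S\|^2,\qquad I\triangleq\|\mathbb E[S\mid\Pi_{X^n}]\|^2 .$$

Let $\mathcal U_D$ be the closed span of the constants and of the U-statistics $\sum\varphi(X_{i_1},\dots,X_{i_k})$, where $k\le D$, $\varphi$ is bounded, and the sum is over distinct indices. Define
$$J_D\triangleq\sup_{U\in\mathcal U_D}\frac{(\mathbb E[US])^2}{\operatorname{Var}U},$$
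the squared norm of the projection of $S$ on $\mathcal U_D$. Then $J_1\le J_2\le\dots\le I\le I^\circ$.

Let $\mathcal H=\bigoplus_iL^2_0(P_i)$ be the space of centred additive statistics $\sum_ih_i(X_i)$. Let $\mathcal L\subset\mathcal H$ consist of the *linear statistics*, those with components $\ell_i=f-P_if$ for a common $f$.

### C. The confusion network

We treat two models. Either applies in the setting of [1].

**Model G (groups).** The alphabet is any measurable space. There are $K\ge2$ groups, and the $n_k$ sources in group $k$ share a family with law $P_k$ and score $s_k$. Put $M=\sum_kn_kP_k$ and $w_k=n_k\,dP_k/dM$. The network has the $N=K$ groups as vertices, with conductances
$$c_{kl}=\int w_kw_l\,dM .$$

**Model F (finite alphabet).** The alphabet has $d\ge2$ letters, and the sources may all be different. The network has the $N=d$ letters as vertices, with conductances
$$c_{xy}=\sum_iP_i(x)P_i(y).$$

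Let $L$ be the Laplacian of the network. In Model F it is the covariance matrix of the letter counts. We assume that the network is connected. Otherwise the component to which each sample belongs is observable, and the components can be treated separately.

*Definition 2.1 (Resistance):* With $L^+$ the pseudoinverse, put
$$R\triangleq\max_{x,y}\,(\mathbf 1_x-\mathbf 1_y)^{\mathsf T}L^+(\mathbf 1_x-\mathbf 1_y),\qquad \varepsilon\triangleq R\log^2(2N).$$

The following elementary facts are proved in Appendix A.

*Lemma 2.1:* If $\ell\in\mathcal L$ is generated by $f$, then for all sources $i,j$,
$$(P_if-P_jf)^2\le R\|\ell\|^2,\qquad\|\ell_i\|^2\le R\|\ell\|^2. \tag{1}$$
In Model F, $J_1=\dot\mu^{\mathsf T}L^+\dot\mu$, where $\dot\mu$ is the derivative of the expected letter counts. In Model G, $n_k\ge1/R$ for all $k$, and
$$J_1=nI_M+a^{\mathsf T}L^+a,\qquad a_k=n_kP_ks_M, \tag{2}$$
where $s_M=\sum_kw_ks_k$ and $I_M$ are the score and the FI of the mixture $M/n$.

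## III. Main Results

Our first result bounds the information that statistics of low order miss.

*Theorem 3.1 (Fisher Information of the Type):* For each $D\ge1$ there is a constant $C_D$, depending only on $D$, such that in both Model G and Model F,
$$0\le I-J_D\le C_D\,\varepsilon^D\,(I^\circ-J_1). \tag{3}$$

*Sketch of Proof:* Consider an additive statistic orthogonal to $\mathcal L$, and keep a random fraction $q\asymp\varepsilon$ of the sources. We show that a constant fraction of its variance is hidden from the type of the subsample. On the other hand, subsampling multiplies the variance of the $j$-th Hoeffding component of a symmetric statistic by at most $q^j$. So the first component of every symmetric statistic is close to $\mathcal L$, which gives $D=1$. The other cases follow by applying this fact to partial integrals of the statistic. Details are in Sections IV and V. ■

*Remark 3.1:* For a vector parameter of any dimension, (3) holds in the positive semidefinite order, since it holds in each direction.

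The case $D=1$ also has a consequence for testing.

*Corollary 3.1:* Let $Q_1,\dots,Q_n$ be distributions, equal within groups in Model G, with $\frac12\le dQ_i/dP_i\le2$ and $\sum_iQ_i=\sum_iP_i$. Then the two laws of the type satisfy
$$H^2(\tilde{\mathbb P},\tilde{\mathbb Q})\le C\varepsilon\sum_i\chi^2(Q_i\|P_i).$$

Our second result concerns the tightness of the CRLB. The groups, the alphabet and the families may all change with $n$.

*Theorem 3.2 (Tightness):* Consider a sequence of models of type G or F with $\varepsilon\to0$ and $I^\circ/J_1$ bounded. Put $\delta=J_1^{-1/2}$. Assume that, for all $\tau\in\mathbb R$ and $\eta>0$,
$$\sum_i\int\Big(\sqrt{dP_{i;\theta+\tau\delta}}-\big(1+\tfrac12\tau\delta s_i\big)\sqrt{dP_{i;\theta}}\Big)^2\to0,\qquad \sum_i\mathbb E\big[\delta^2s_i^2;\,|\delta s_i|>\eta\big]\to0 .$$
Let $\ell^*$ be the projection of $S$ on $\mathcal L$. Then, under $\theta$, $\delta\ell^*\Rightarrow\mathcal N(0,1)$ and
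$$\log\frac{d\tilde{\mathbb P}_{\theta+\tau\delta}}{d\tilde{\mathbb P}_\theta}=\tau\delta\ell^*-\frac{\tau^2}2+o_P(1). \tag{4}$$
Consequently
$$\lim_{T\to\infty}\liminf_{n\to\infty}\inf_{\hat\theta}\sup_{|\tau|\le T}J_1\,\mathsf{MSE}^*_{\theta+\tau\delta}(\hat\theta)\ge1 .$$
The local estimator $\hat\theta=\theta+\ell^*/J_1$ attains this bound in distribution: under each $\theta+\tau\delta$, its error multiplied by $\sqrt{J_1}$ converges to $\mathcal N(0,1)$.

Our third result explains the hypothesis. Add one sample to the data before shuffling. In Model G let it come from group $x$, and in Model F let it equal the letter $x$. Denote the law of the resulting type by $\tilde{\mathbb P}^{+x}$. Define the *exposure*
$$\kappa\triangleq\max_{x,y}H^2(\tilde{\mathbb P}^{+x},\tilde{\mathbb P}^{+y})$$
in Model F, and the same quantity plus $1/\min_kn_k$ in Model G.

*Theorem 3.3 (Resistance Measures Anonymity):* We always have $\min\{R,1\}\le9\kappa$. If $\varepsilon\le c$, then also $\kappa\le CR$. In particular, (3) holds with $\kappa$ in place of $R$.

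Let us consider some examples in Model G.

1. *Fixed groups.* If $K$ and the families are fixed and the group proportions have positive limits, then $R=O(1/n)$. Hence $I=nI_M+a^{\mathsf T}L^+a+O(1)$ on any alphabet.
2. *Uniform overlap.* Suppose $\int\sqrt{dP_kdP_l}\ge\beta>0$ for all $k,l$. By Cauchy-Schwarz, $c_{kl}\ge\beta^2n_kn_l/n$, so $R\le2/(\beta^2\min_kn_k)$. For fixed $\beta$ and equal groups, $\varepsilon\to0$ whenever $K=o(n/\log^2n)$.
3. *Local overlap.* Suppose all groups have size $m$, and $c_{kl}\ge\beta m$ on the edges of a connected graph, with $\beta$ fixed. Then $R\le K/(\beta m)$, so $K=o(\sqrt n/\log n)$ suffices. By the resistance estimates for grids [13], it suffices that $m\gg\log^3K$ on a square grid and $m\gg\log^2K$ on a cubic grid.

*Remark 3.2:* The first example corrects [1, Theorem 3.2], which states $I=nI_M+o(n)$. The minimizer used in its proof need not satisfy the required zero-sum constraint. In the toy example of [1], a fraction $\alpha$ of the sources is $\mathrm{Ber}(\theta)$ and the rest are $\mathrm{Ber}(1-\theta)$. The number of ones has variance $n\theta(1-\theta)$, so $I\ge J_1=n(1-2\alpha)^2/(\theta(1-\theta))$. This in general exceeds $nI_M$ by a term of order $n$.

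Finally, for $D=1$ the dependence on $R$ in (3) is the best possible, apart from the logarithms.

*Proposition 3.1 (Sharpness):*

(a) In the toy example with $\alpha=1/2$, we have $J_1=0$ and $I\ge\big((1-2\theta)^2/2-o(1)\big)RI^\circ$.

(b) Take an even number $K\ge4$ of groups of size $m$ on the alphabet $\mathbb Z_K$. A source in group $k$ emits $k+1$ with probability $\theta$, and $k$ otherwise. At $\theta=1/2$ we have $R=K/m$ and $J_1=0$. If $K\to\infty$ and $R\to R_0\in(0,\infty]$, then $\liminf I/I^\circ\ge e^{-\pi^2/R_0}$.

In (b) the mixture does not depend on $\theta$, yet anonymity asymptotically costs no FI once $K\gg\sqrt n$. We do not claim that small $R$ is necessary in each individual model, and we do not know whether the logarithms can be removed.

## IV. Fisher Information of the Type

In this section we prove Theorem 3.1. A *marked multigraph* on $N\ge2$ vertices is a finite family of pairs $(b_e,u_e)$. Here $b_e=\mathbf 1_x-\mathbf 1_y$ for an edge between $x$ and $y$, so $b_e=0$ for a loop, and $u_e$ is a real mark. The Laplacian is $\Lambda=\sum_eb_eb_e^{\mathsf T}$. Orient the edges by independent fair signs $\sigma_e$, and set
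$$Y=\tfrac12\sum_e\sigma_eb_e,\qquad\mathcal E=\min_g\sum_e(u_e-b_e^{\mathsf T}g)^2 .$$
Observing $Y$ is the same as observing the in-degrees. The key lemma is the following, and Section V contains its proof.

*Lemma 4.1 (Random Orientations):* Suppose all effective resistances of the multigraph are at most $r\le c/\log^2(2N)$. Then

(a) $\mathbb E\operatorname{Var}\big(\sum_e\sigma_eu_e\mid Y\big)\ge\mathcal E/2$;

(b) for all vertices $x,y$, the laws of $Y+\mathbf 1_x$ and $Y+\mathbf 1_y$ satisfy $H^2\le6r$.

We need a version for random multigraphs. Let $\mathcal G$ denote the marked edges, together with any side information, all independent of the signs.

*Lemma 4.2:* Let the marked edges be independent, or the points of a Poisson process of finite intensity. Suppose that $\mathbb E\sum_eu_e^2<\infty$, and that all resistances of $\bar\Lambda=\mathbb E\Lambda$ are at most $r\le c/\log^2(2N)$, for a small enough $c$.

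(a) If $\mathbb E\sum_eu_eb_e=0$, then $\mathbb E\operatorname{Var}\big(\sum_e\sigma_eu_e\mid\mathcal G,Y\big)\ge\frac14\mathbb E\sum_eu_e^2$.

(b) The laws of $(\mathcal G,Y+\mathbf 1_x)$ and $(\mathcal G,Y+\mathbf 1_y)$ satisfy $H^2\le14r$.

*Proof:* Every possible edge satisfies $b_eb_e^{\mathsf T}\preceq r\bar\Lambda$. The matrix Chernoff bound [14, Theorem 1.1] gives $\Lambda\succeq\frac34\bar\Lambda$ except with probability $Ne^{-1/(32r)}\le r$. The Poisson case follows by binomial approximation. On the event $\Omega=\{\Lambda\succeq\frac12\bar\Lambda\}$, all resistances are at most $2r$, so Lemma 4.1(b) gives (b).

Changing one edge changes $\Lambda$ by at most $r\bar\Lambda$ in either direction. Hence $\Omega^c$ has probability at most $r$ even conditionally on any one edge. It follows that $\mathbb E[\sum u_e^2;\Omega^c]\le r\,\mathbb E\sum u_e^2$, using Mecke's formula in the Poisson case.

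The vector $\beta=\sum u_eb_e$ is a mean-zero sum of independent terms, or a mean-zero Poisson sum, so $\mathbb E\beta^{\mathsf T}\bar\Lambda^+\beta\le r\,\mathbb E\sum u_e^2$. On $\Omega$ we have $\mathcal E\ge\sum u_e^2-2\beta^{\mathsf T}\bar\Lambda^+\beta$. Therefore $\mathbb E[\mathcal E;\Omega]\ge(1-3r)\mathbb E\sum u_e^2$, and Lemma 4.1(a) gives (a). ■

For a square-integrable $F(X^n)$, write $F=\sum_{B\subset[n]}F_B$ for its Hoeffding decomposition [15, Section 11.4], and $F_j=\sum_{|B|=j}F_B$. The components are orthogonal, $F_1\in\mathcal H$, and $\mathbb E[F\mid X_A]=\sum_{B\subset A}F_B$.

*Lemma 4.3 (Symmetric Statistics):* There is a constant $C_0\ge1$ such that, if $C_0\varepsilon\le q\le1/3$, every symmetric $F\in L^2$ satisfies
$$\operatorname{dist}(F_1,\mathcal L)^2\le48\sum_{j\ge2}q^{j-1}\|F_j\|^2 .$$

*Proof:* Subtracting a linear statistic from $F$, we may assume that $h\triangleq F_1$ is orthogonal to $\mathcal L$. For a fixed set $A$ of sources, $\mathbb E[F\mid X_A]$ is symmetric in $X_A$. Using it as a predictor gives
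$$\mathbb E\operatorname{Var}\Big(\sum_{i\in A}h_i(X_i)\,\Big|\,\Pi_{X_A}\Big)\le\sum_{B\subset A,\ |B|\ge2}\|F_B\|^2 . \tag{5}$$
We bound the left side from below, for a random $A$ of density $\rho=q/3$.

**Model F.** Put each source in $A$ independently with probability $\rho$. For $i\in A$, draw $x_i,x_i'$ independently from $P_i$. Let $X_i=x_i$ if $\sigma_i=1$, and $X_i=x_i'$ otherwise. Define
$$b_i=\mathbf 1_{x_i}-\mathbf 1_{x_i'},\qquad u_i=h_i(x_i)-h_i(x_i'),$$
and let $\mathcal G$ record $A$ and these pairs. Given $\mathcal G$, the letter counts of $X_A$ equal $Y$ plus a constant, and $\sum_Ah_i(X_i)$ equals $\frac12\sum\sigma_iu_i$ plus a constant. Moreover
$$\bar\Lambda=2\rho L,\qquad\mathbb E\sum u_e^2=2\rho\|h\|^2,\qquad\mathbb E\sum u_eb_e=0, \tag{6}$$
the last because $h\perp\mathcal L$. For $C_0$ large, Lemma 4.2 applies, and the left side of (5) has mean at least $\rho\|h\|^2/8$. The right side has mean at most $\sum_{j\ge2}q^j\|F_j\|^2$. This proves the claim.

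**Model G.** By symmetry, $h_i$ depends only on the group of $i$. Orthogonality to $\mathcal L$ means $\sum_kw_kh_k=0$. Take a Poisson process of triples $(x,k,l)$ with intensity $\rho\,w_k(x)w_l(x)M(dx)$, and let $\mathcal G$ record it. To each triple attach
$$b=\mathbf 1_k-\mathbf 1_l,\qquad u=h_k(x)-h_l(x).$$
Declare $x$ to be a sample from group $k$ if its sign is $1$, and from group $l$ otherwise. Group $k$ then has $\nu_k\sim\mathrm{Poisson}(\rho n_k)$ independent samples from $P_k$, independently across groups.

Given $\mathcal G$, the unordered sample is known and $\nu$ equals $Y$ plus a constant. The identities (6) hold again, since $\sum_kw_kh_k=0$ and $P_kh_k=0$. So the sum of $h$ over this sample has mean conditional variance at least $\rho\|h\|^2/8$, given $\nu$ and the unordered sample.

Let $\Omega'$ be the event that $\nu_k\le n_k$ for all $k$. Since $\Pr\{\nu_l\ge n_l\}\le(e\rho)^{n_l}\le3^{-1/R}$, the complement of $\Omega'$ contributes at most
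$$\sum_kP_kh_k^2\;\mathbb E[\nu_k;\Omega'^c]\le\rho\|h\|^2K3^{-1/R}\le\rho\|h\|^2/16$$
to that variance. On $\Omega'$, realize the sample as $X_A$, where $A$ is a uniformly chosen set with $\nu_k$ sources in group $k$. Write $(n)_j$ for the falling factorial, so that $(n)_j\ge(n/e)^j$ for $j\le n$. If $B$ has $j_k$ sources in group $k$, then
$$\Pr\{\Omega',B\subset A\}\le\prod_k\frac{(\rho n_k)^{j_k}}{(n_k)_{j_k}}\le q^{|B|}.$$
Now (5) gives $\rho\|h\|^2/16\le\sum_{j\ge2}q^j\|F_j\|^2$, as required. ■

*Proof of Theorem 3.1:* In this proof, constants may depend on $D$. Since $I-J_D\le I^\circ-J_1$, we may assume that $q=4C_0\varepsilon$ is below any given constant. Note that $R\le q$.

Let $F$ be $\mathbb E[S\mid\Pi_{X^n}]$ minus its projection on $\mathcal U_D$. It is symmetric and orthogonal to $\mathcal U_D$. With $\ell^*$ the projection of $S$ on $\mathcal L$,
$$I-J_D=\|F\|^2=\langle F_1,S-\ell^*\rangle\le\|F_1\|\,(I^\circ-J_1)^{1/2}.$$
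Put $a_j=\|F_j\|^2$. It suffices to prove
$$a_1\le Cq^D\|F\|^2 . \tag{7}$$
For $D=1$ this is Lemma 4.3, because $F_1\perp\mathcal L$.

For general $D$, fix $k\le D$. Represent $F_k$ by the symmetric tensor $\Phi\in\mathcal H^{\otimes k}$ whose component at distinct indices $i_1,\dots,i_k$ is $F_{\{i_1,\dots,i_k\}}$, and whose other components vanish. Then $\|\Phi\|^2=k!\,a_k$. Let $\varphi$ be the projection of $\Phi$ on $\mathcal L^{\otimes k}$.

**Part 1 (Distance from $\mathcal L^{\otimes k}$):** Fix a set $B$ of $k-1$ sources, and an element $\psi$ of an orthonormal basis of $\bigotimes_{i\in B}L^2_0(P_i)$. The function $G=\mathbb E[F\psi\mid X_{B^c}]$ is symmetric in the remaining samples, and $G_1$ is the corresponding slice of $\Phi$.

Removing $B$ increases $R$ by a factor of at most $4$. In Model F this follows from (1). In Model G it holds because each group keeps at least half of its sources. So Lemma 4.3 applies to $G$. Also by (1), a linear statistic $\ell'$ of $X_{B^c}$ lies within squared distance $2kR\|\ell'\|^2$ of $\mathcal L$. Hence
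$$\operatorname{dist}(G_1,\mathcal L)^2\le C\Big(R\|G_1\|^2+\sum_{m\ge2}q^{m-1}\|G_m\|^2\Big).$$
Summed over $B$ and $\psi$, the quantity $\|G_m\|^2$ gives $\binom j{k-1}a_j$, where $j=m+k-1$. This bounds the error of projecting the first factor of $\Phi$ on $\mathcal L$. By symmetry the same bound holds for each factor, so
$$\|\Phi-\varphi\|^2\le C\Big(qa_k+\sum_{j>k}j^Dq^{j-k}a_j\Big). \tag{8}$$

**Part 2 (Component in $\mathcal L^{\otimes k}$):** Let $\ell\in\mathcal L$ be generated by $f$, normalized so that $P_1f=0$. By (1), $\lambda_i(\ell)\triangleq-P_if$ is a linear functional on $\mathcal L$ of norm at most $\sqrt R\le1$. Consider the formal power series
$$\prod_i\frac{1+tf(X_i)}{1+tP_if}=\prod_i\Big(1+\sum_{m\ge1}t^m\lambda_i(\ell)^{m-1}\ell_i(X_i)\Big).$$
The left side shows that the coefficient of $t^k$ belongs to $\mathcal U_k$.

Define $T_m:\mathcal L^{\otimes m}\to\mathcal H$ as follows. Its $i$-th component takes the $i$-th component in the first factor and applies $\lambda_i$ to each other factor. The components of $\mathcal H$ are orthogonal, so $\|T_m\|\le1$. For $\Psi\in\mathcal H^{\otimes j}$, let $[\Psi]$ be the sum of its components with $i_1<\dots<i_j$, evaluated at the samples. Then $\|[\Psi]\|\le\|\Psi\|$. The coefficient of $t^k$ equals $U(\ell^{\otimes k})$, where
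$$U(\Psi)=\sum_{j=1}^k\ \sum_{m_1+\dots+m_j=k}\big[(T_{m_1}\otimes\dots\otimes T_{m_j})\Psi\big]$$
and all $m_i\ge1$. This linear map has norm at most $2^k$.

Symmetric tensors lie in the closed span of tensor powers, so $U(\varphi)\in\mathcal U_k$ and $\langle F,U(\varphi)\rangle=0$. The term $j=k$ contributes $\langle F_k,[\varphi]\rangle=\|\varphi\|^2/k!$ to this inner product. The other terms pair only with $F_1,\dots,F_{k-1}$. By Cauchy-Schwarz,
$$\|\varphi\|^2\le C\sum_{1\le j<k}a_j . \tag{9}$$

**Part 3 (Solving the Inequalities):** Put $p_j=q^ja_j$, $p=\sum_{1\le j\le D}p_j$ and $T=\sum_{j>D}j^Dp_j$. By (8) and (9),
$$p_k\le C\Big(qp+\sum_{k<j\le D}p_j+T\Big),\qquad1\le k\le D.$$
Downward induction on $k$ gives $p\le C(qp+T)$. For small $q$, this yields $qa_1\le p\le CT\le Cq^{D+1}\|F\|^2$, which is (7). ■

## V. Elimination in Random Orientations

We use three standard tools. Below, $y^{\otimes2}=yy^{\mathsf T}$.

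- **(T1)** On symmetric matrices, $\operatorname{tr}\exp$ is convex and monotone, and $\operatorname{tr}e^{H+Z}\le\operatorname{tr}(e^He^Z)$ (Golden-Thompson). In particular, as in [16], if $H$ is fixed, $\|Z\|\le1$ and $\mathbb E(Z+Z^2)\preceq0$, then $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^H$.
- **(T2)** For a convex function of a sum of sampled vectors, sampling without replacement gives an expectation no larger than sampling with replacement [17], [18].
- **(T3)** For a vector-valued function $f$ of a uniform permutation $\omega$ of $m$ points, $\mathbb E\|f-\mathbb Ef\|^2\le\frac1{2m}\sum_{a<b}\mathbb E\|f((ab)\omega)-f(\omega)\|^2$. This is the spectral gap of random transpositions [19].

*Proof of Lemma 4.1:*

**Part 1 (The Elimination):** Fix a set of terminal vertices: any single vertex for (a), and $\{x,y\}$ for (b). At each step, choose $v$ uniformly among the $k$ remaining non-terminal vertices. Let $U_0$ be the set of non-loop edges at $v$, and let $m=|U_0|$. Negating $(b_e,u_e,\sigma_e)$ if needed, write $b_e=\mathbf 1_{x_e}-\mathbf 1_v$ for $e\in U_0$.

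Suppose that $m_+$ of these edges have sign $1$ and $m_-$ have sign $-1$. Choose uniformly a collection of $\min\{m_+,m_-,\lfloor(m-1)/2\rfloor\}$ disjoint pairs, each with opposite signs. Reveal the unordered pairs and the signs of the unpaired edges. Delete $v$ and $U_0$, and for each pair $\{e,f\}$ insert the edge
$$(b_e-b_f,\ u_e-u_f)\quad\text{with sign }\sigma_e ,$$
where $e$ precedes $f$ in a fixed order. This changes $\sum\sigma_eb_e$ and $\sum\sigma_eu_e$ only by revealed amounts.

Reversing both signs of a pair preserves $m_\pm$, and hence the probability of selecting the revealed collection. Therefore, *given everything revealed, the signs of the new multigraph are again independent and fair*.

Let $z$ be the number of unpaired edges. It equals $|m_+-m_-|$, or $2$ if that is zero. Thus $\mathbb Ez^2\le2m$ for $m\ge2$. Given $z$, the collection of pairs is uniform, by exchangeability of the signs.

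Let $\Lambda_t$ be the Laplacian after $t$ steps. Put $Q=(\Lambda_0^+)^{1/2}$ and $y_e=Qb_e$, and work on the space of vectors with zero sum. For $e,f\in U_0$, both $\|y_e\|^2$ and $\|y_e-y_f\|^2$ are resistances of the original multigraph, so they are at most $r$. Let $m_s$ be the degree at step $s$, and $\bar y_s$ the mean of the corresponding $y_e$. Define
$$\Xi_t=Q\Lambda_tQ+\sum_{s\le t}m_s\bar y_s^{\otimes2}-\mathrm{Id}.$$
Then $\Xi_0=0$. We stop and declare failure at the first time $\tau$ with $\|\Xi_\tau\|>1/2$, and set $\tau=\infty$ if there is none.

Suppose $t<\tau$. For every zero-sum vector $b$ supported on the remaining vertices, and every $g$,
$$(b^{\mathsf T}g)^2\le2\|Qb\|^2\,g^{\mathsf T}\Lambda_tg . \tag{10}$$
To see this, note that neither side involves $g$ at the eliminated vertices. In reverse order of elimination, set each such value to the average of $g(x_e)$ over the edges at that step. The rank-one terms in $\Xi_t$ then contribute nothing, so $g^{\mathsf T}\Lambda_tg\ge\frac12g^{\mathsf T}\Lambda_0g$. Cauchy-Schwarz gives (10).

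Taking $g=\mathbf 1_v$ and $b=\mathbf 1_v-\mathbf 1_{v'}$ shows that all degrees are at least $1/(2r)$, as long as two vertices remain.

**Part 2 (Failure is Unlikely):** Condition on the past, with $t<\tau$, and on $v$ and $z$. For nonempty $U\subset U_0$, let
$$\mathsf C(U)=\sum_{e\in U}(y_e-\bar y_U)^{\otimes2}=\frac1{|U|}\sum_{\{e,f\}\subset U}(y_e-y_f)^{\otimes2},$$
where $\bar y_U$ is the mean over $U$. Put $W=\sum_{e\in U_0}y_e^{\otimes2}$.

Draw the pairs one at a time, and let $U_j$ be the set left after the $j$-th pair $\{e,f\}$. Put
$$A_j=(y_e-y_f)^{\otimes2},\qquad A_j'=\mathsf C(U_{j-1})-\mathsf C(U_j).$$
Removing one point from $U$ lowers $\mathsf C(U)$ by $\frac{|U|-1}{|U|}(y_e-\bar y_{U\setminus e})^{\otimes2}$. So both matrices are positive semidefinite, with $\|A_j\|\le r$ and $\|A_j'\|\le2r$. Since $|U_{j-1}|\ge3$, the second formula for $\mathsf C$ shows that both have conditional mean $2\mathsf C(U_{j-1})/(|U_{j-1}|-1)$. With $U_*$ the unpaired set,
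$$\Xi_{t+1}-\Xi_t=\sum_j(A_j-A_j')-\mathsf C(U_*). \tag{11}$$

Let $18|\eta|r\le1$ and $\mu=18\eta^2r$. The matrix $Z_j=\eta(A_j-A_j')-\mu A_j'$ has norm at most $1$, and $Z_j^2\preceq2\eta^2rA_j+16\eta^2rA_j'$. Thus (T1) applies at each draw. Since $\sum_jA_j'\preceq W$, for every fixed $H$,
$$\mathbb E\operatorname{tr}\exp\Big(H+\eta\sum_j(A_j-A_j')\Big)\le\operatorname{tr}\exp(H+\mu W). \tag{12}$$

Next, $-\eta\mathsf C(U_*)\preceq|\eta|\sum_{e\in U_*}y_e^{\otimes2}$. By (T2), we may replace $U_*$ in this sum by $z$ independent uniform edges. For each of them, (T1) applies to $Z=|\eta|(y_e^{\otimes2}-2W/m)$, because $\mathbb EZ=-|\eta|W/m$ and $\mathbb EZ^2\preceq10\eta^2rW/m$. Hence
$$\mathbb E\operatorname{tr}\exp(H-\eta\mathsf C(U_*))\le\operatorname{tr}\exp(H+2|\eta|zW/m). \tag{13}$$

Take $\lambda=\pm c_1/\sqrt r$ and $\eta=2\lambda$. By convexity, (11)–(13) and Golden-Thompson,
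$$\mathbb E\operatorname{tr}e^{\lambda\Xi_{t+1}}\le\operatorname{tr}\big(e^{\lambda\Xi_t}e^{\gamma W}\big),\qquad\gamma=72c_1^2+6c_1z/\sqrt m,$$
where we used $m\ge1/(2r)$.

Now average over $z$ and $v$. The variable $z/\sqrt m$ has uniformly sub-Gaussian tails, so $\mathbb Ee^{2\gamma}\le2$ for a small absolute $c_1$. Before failure, $W\preceq Q\Lambda_tQ\preceq2\,\mathrm{Id}$, so $e^{\gamma W}\preceq\mathrm{Id}+(e^{2\gamma}-1)W/2$. The matrices $W$ of the $k$ candidate vertices sum to at most $2Q\Lambda_tQ\preceq4\,\mathrm{Id}$. Each step therefore multiplies the expected trace by at most $1+2/k$.

The product of these factors is at most $N^2$, and the initial trace is at most $N$. Apply Markov's inequality to the stopped process, with both signs of $\lambda$. For $c$ small enough,
$$\Pr\{\tau<\infty\}\le2N^3e^{-c_1/(2\sqrt r)}\le rN^{-8}. \tag{14}$$

**Part 3 (The Marks Survive):** Let $\mathcal E_t$ be the value of $\mathcal E$ after $t$ steps, loops included. Fix the past, with $t<\tau$. Subtracting $b_e^{\mathsf T}g$ from every mark commutes with splicing, and changes neither $\mathcal E_t$ nor $\mathcal E_{t+1}$. We may thus assume that
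$$\sum_eu_eb_e=0,\qquad\mathcal E_t=\sum_eu_e^2 .$$
In particular $\sum_{e\in U_0}u_e=0$. Put $E_v=\sum_{e\in U_0}u_e^2$. Its average over $v$ is at most $2\mathcal E_t/k$.

Let $E'$ be the sum of the squared marks after the step. Given $v$ and $z$, each pair is selected with probability $p=(m-z)/(m(m-1))$. Since $\sum_{\{e,f\}\subset U_0}(u_e-u_f)^2=mE_v$,
$$\mathbb E[E'\mid v]\ge\mathcal E_t-\frac{\mathbb Ez}mE_v\ge\mathcal E_t-2\sqrt rE_v,\qquad\mathcal E_{t+1}\le E'\le\mathcal E_t+E_v . \tag{15}$$

Let $\pi$ be the involution of $U_0$ that exchanges paired edges and fixes the others. After the step, $Q\sum_eu_eb_e=-\xi$, where
$$\xi=\sum_{e\in U_0}u_ey_{\pi(e)} .$$
Given $v$ and $z$, its mean is $(z/m-p)\sum_{e\in U_0}u_ey_e$, of squared norm at most $(z^2/m)rE_v$.

For the variance, note that $\pi$ is a uniform conjugate of a fixed involution. Conjugating by $(ab)$ changes $\pi$ only at $a,b,\pi(a),\pi(b)$. The squared change in $\xi$ is therefore at most $4r(u_a^2+u_b^2+u_{\pi(a)}^2+u_{\pi(b)}^2)$. By (T3), the conditional variance is at most $4rE_v$. Altogether,
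$$\mathbb E[\|\xi\|^2\mid v]\le6rE_v . \tag{16}$$

If the step does not fail, (10) gives $\mathcal E_{t+1}\ge E'-2\|\xi\|^2$. In any case $E'\le2\mathcal E_t$. By (15) and (16),
$$\mathbb E[\mathcal E_{t+1};\tau>t+1]\ge\Big(1-\frac{6\sqrt r}k\Big)\mathbb E[\mathcal E_t;\tau>t]-2\,\mathbb E[\mathcal E_t;\tau=t+1].$$

To control the last term, (15) also gives $\mathbb E[\mathcal E_{t+1}^2\mid\text{past}]\le(1+6/k)\mathcal E_t^2$. Hence $\mathbb E[\mathcal E_t^2;\tau>t]\le N^6\mathcal E^2$. By Cauchy-Schwarz and (14), the last terms sum over $t$ to at most $2\sqrt r\,\mathcal E$. At the end of the elimination,
$$\mathbb E[\mathcal E_{\rm end};\tau=\infty]\ge\big(1-6\sqrt r(1+\log N)-2\sqrt r\big)\mathcal E\ge\mathcal E/2 . \tag{17}$$

**Part 4 (Conclusion):** With one terminal and no failure, all remaining edges are loops. The revealed information then determines $Y$, and leaves $\sum\sigma_eu_e$ with conditional variance $\mathcal E_{\rm end}$. Further conditioning cannot increase a mean conditional variance, so (17) proves (a).

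With terminals $x\ne y$ and no failure, $m\ge1/(2r)$ edges join $x$ to $y$. Given the revealed information, $Y$ is a constant plus $B(\mathbf 1_x-\mathbf 1_y)$, where $B\sim\mathrm{Bin}(m,\frac12)$. Writing $p_j=\Pr\{B=j\}$, the squared Hellinger distance between $B$ and $B+1$ is at most
$$\sum_j\frac{(p_j-p_{j-1})^2}{p_j+p_{j-1}}=\frac2{m+1}\le4r .$$
Convexity of $H^2$ and (14) prove (b). ■

## Appendix

### A. Proof of Lemma 2.1

By Cauchy-Schwarz, $(g_x-g_y)^2\le R\,g^{\mathsf T}Lg$ for every $g$. In Model F we have $\|\ell\|^2=f^{\mathsf T}Lf$, so the oscillation of $f$ is at most $\sqrt R\|\ell\|$. This gives (1). The formula for $J_1$ follows from $\mathbb E[\ell S]=f^{\mathsf T}\dot\mu$.

In Model G, taking $g=\mathbf 1_k$ gives $1/R\le L_{kk}\le n_k$. Hence $\|\ell_i\|^2\le\|\ell\|^2/n_k\le R\|\ell\|^2$ for a source $i$ in group $k$. For $g_k=P_kf$,
$$g^{\mathsf T}Lg=\int\min_t\sum_kw_k(g_k-t)^2\,dM\le\int\sum_kw_k(g_k-f)^2\,dM=\|\ell\|^2,$$
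which completes (1).

The statistic $\ell$ is the projection of $S$ exactly when $\sum_kw_k(s_k-f+g_k)=0$, that is, when
$$f=s_M+\sum_kw_kg_k . \tag{18}$$
Integrating against $w_k\,dM$ gives $Lg=a$. Then $J_1=\int fs_M\,dM=nI_M+a^{\mathsf T}g$, which is (2). ■

### B. Proof of Corollary 3.1

Consider the path $P_i+t(Q_i-P_i)$, $0\le t\le1$. Its mixture is constant, so $J_1=0$ along it. Each conductance is at least $1/8$ of its initial value, and the labelled FI is at most $2\sum_i\chi^2(Q_i\|P_i)$. By Theorem 3.1, the FI $I(t)$ of the type is at most $C\varepsilon\sum_i\chi^2(Q_i\|P_i)$. Now use $H\le\frac12\int_0^1\sqrt{I(t)}\,dt$. ■

### C. Proof of Theorem 3.2

Truncate $\delta s_i$ at a level that tends to zero slowly, and recentre. By the Lindeberg condition, this gives $\bar s\in\mathcal H$ with $\max_i\|\bar s_i\|_\infty\to0$ and $\|\bar s-\delta S\|\to0$.

Let $\bar\ell$ be the projection of $\bar s$ on $\mathcal L$. Then $\|\bar\ell-\delta\ell^*\|\to0$ and $\|\bar\ell\|\to1$. Also $\max_i\|\bar\ell_i\|_\infty\to0$. In Model F this follows from the oscillation bound in Appendix A. In Model G it follows from (1) and from (18) applied to $\bar s$.

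Fix $\tau$, and put $Q_i=(1+\tau\bar s_i)P_i$ and $Q_i'=(1+\tau\bar\ell_i)P_i$. The assumptions give $\sum_iH^2(P_{i;\theta+\tau\delta},Q_i)\to0$. Since $\bar s-\bar\ell\perp\mathcal L$, we have $\sum_iQ_i=\sum_iQ_i'$. For large $n$, the network of $(Q_i')$ has resistances at most $8R$, and $\sum_i\chi^2(Q_i\|Q_i')$ is bounded because $I^\circ/J_1$ is. By Corollary 3.1,
$$H(\tilde{\mathbb P}_{\theta+\tau\delta},\tilde{\mathbb Q}')\to0 .$$

The labelled likelihood ratio of $(Q_i')$ is $\prod_i(1+\tau\bar\ell_i(X_i))$, and it has bounded second moment. Its factors are uniformly close to $1$, so $\sum_i\bar\ell_i(X_i)^2\to1$ in probability and $\bar\ell\Rightarrow\mathcal N(0,1)$. Hence the ratio equals $\exp(\tau\delta\ell^*-\tau^2/2)+o_P(1)$. The leading term is a function of the type. By uniform integrability, the same expansion holds after conditioning on the type, which proves (4).

The last two assertions are the local asymptotic minimax theorem and Le Cam's third lemma, applied to (4) [20]. ■

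### D. Proof of Theorem 3.3

Suppose that under two laws a statistic has variances at most $2r$ and means that differ by $r$. Cauchy-Schwarz, applied after centring at the midpoint of the means, gives $H^2\ge r/(8+r)$.

Let $g=L^+(\mathbf 1_x-\mathbf 1_y)$, where $x,y$ attain $R$. In Model F, the statistic $\sum g(X_i)$ has this property with $r=R$. In Model G, use $\sum f(X_i)$ with $f=\sum_kw_kg_k$. Then $P_kf=g_k-(Lg)_k/n_k$, and direct computation gives
$$P_xf-P_yf=\sum_kn_k\operatorname{Var}_{P_k}f=R-\frac1{n_x}-\frac1{n_y}.$$
Take this quantity as $r$. In both models we obtain $\min\{R,1\}\le9\kappa$.

For the upper bound in Model F, use the construction in Lemma 4.3 with $\rho=1$, and apply Lemma 4.2(b).

In Model G, use that construction with $\rho=1/9$. By Lemma 4.2(b), the laws of $(\mathcal G,\nu-\mathbf 1_x)$ and $(\mathcal G,\nu-\mathbf 1_y)$ satisfy $H^2\le CR$. Given such a pair $(\mathcal G,\nu')$, add $n_k-\nu_k'$ fresh samples from $P_k$ to the unordered sample, for each $k$. This procedure does not depend on $x$. When $\nu'=\nu-\mathbf 1_x$ and $\Omega'$ holds, its output has law $\tilde{\mathbb P}^{+x}$. Since $\Pr\{\Omega'^c\}\le K3^{-1/R}\le R$ and $1/\min_kn_k\le R$, data processing gives $\kappa\le CR$. ■

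### E. Proof of Proposition 3.1

(a) The number $B$ of ones has mean $n/2$ for every $\theta$, so $J_1=0$. Also $R=1/(n\theta(1-\theta))$ and $I^\circ=n/(\theta(1-\theta))$. The statistic $U=(B-n/2)^2$ has mean $n\theta(1-\theta)$ and variance $(2+o(1))n^2\theta^2(1-\theta)^2$. The claim follows from $I\ge(\partial_\theta\mathbb EU)^2/\operatorname{Var}U$.

(b) The mixture is uniform for every $\theta$, so $J_1=0$. The network is a cycle with conductances $m/4$, so $R=K/m$.

Let $B\sim\mathrm{Bin}(n,\theta)$ count the sources that emit $k+1$. At $\theta=1/2$ we have $S=4(B-n/2)$ and $I^\circ=4n$. The sum of the samples in $\mathbb Z_K$ determines $B$ modulo $K$. Hence $F=\sin(2\pi(B-n/2)/K)$ is a function of the type. It satisfies
$$\mathbb EF^2\le\frac{\pi^2n}{K^2},\qquad\mathbb E[FS]=2n\sin\frac\pi K\,\cos^{n-1}\frac\pi K .$$
Therefore
$$\frac I{I^\circ}\ge\Big(\frac{\sin(\pi/K)}{\pi/K}\Big)^2\cos^{2n-2}\frac\pi K .$$
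Since $n/K^2=1/R$, the right side tends to $e^{-\pi^2/R_0}$. ■
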